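# A FULL-STEP LEVENBERG-MARQUARDT METHOD SOLVES REAL GAUSSIAN PHASE RETRIEVAL FROM ALMOST EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Levenberg-Marquardt (LM) method for the least squares model $f$ of phase retrieval, with no initialization procedure, line search or step rejection. The regularization parameter is $\min\{\sqrt{f(z_k)},\sqrt{f(0)}\}$. Suppose that a fixed signal in $\mathbb R^n$ is observed through $m$ noiseless real Gaussian measurements, where $Cn\log n\le m\le n^2$. We prove that, with high probability, the iterates converge from every starting point, and that they converge quadratically to the signal, up to sign, from Lebesgue-almost every starting point. The order $n\log n$ is sharp: for $2n\le m\le cn\log n$ the method fails on an open set with high probability. The iteration is not a descent method, and one step can multiply $f$ by $n^{1-o(1)}$. The proof removes these overshoots from the trajectory and bounds their feedback on the remaining motion.

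**Key words.** Non-convex optimization, phase retrieval, Levenberg-Marquardt method, global convergence, small-gain argument

**AMS subject classification.** 65K05, 90C26, 90C30, 94A12

## 1. Introduction

Phase retrieval asks for a vector $x$, given sampling vectors $a_r$ and the intensities

$$y_r=|\langle a_r,x\rangle|^2,\qquad r=1,\dots,m.\tag{1.1}$$

A standard approach is to solve the nonlinear least squares problem

$$\min_z\ f(z)=\frac1{2m}\sum_{r=1}^m\big(|\langle a_r,z\rangle|^2-y_r\big)^2.\tag{1.2}$$

Much is known when the $a_r$ are Gaussian. Wirtinger flow converges from a spectral initial point if $m\ge Cn\log n$ [4]. Sun, Qu and Wright [17] showed that $f$ has no spurious local minimizers if $m\ge Cn\log^3n$, and deduced the convergence of a trust-region Newton method. The bound for the landscape was later reduced to $Cn\log n$ [3]; see also [16]. Gradient descent succeeds from a random point, independent of the data, if $m\ge Cn\log^{13}n$ [5]. Approximate message passing from a random point is analyzed in [6].

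The guarantees for Gauss-Newton (GN) and LM methods that we know of begin near the solution. Ma, Liu and Wen [14] start within distance $\|x\|/8$ of it and use the parameter $70000\,n\sqrt{nf(z_k)}$ until the residual is small. Their experiments use $\sqrt{f(z_k)}$ instead, and they ask whether a simpler rule of this kind still converges globally. Gao and Xu [8] analyze GN with resampling. Huang [9] removes the resampling when $m\ge Cn\log^3n$, and Huang and Wang [10] treat coded diffraction patterns. All of these use spectral initialization.

Our main result is that in the real Gaussian model both the large parameter and the initialization can be dropped. We take the parameter $\sqrt{f(z_k)}$, cap it at the known number $\sqrt{f(0)}$, and accept every step. Let $x$ be fixed and $Cn\log n\le m\le n^2$. On a single event of high probability, *every* trajectory converges, and the starting points that do not lead to $\pm x$ form a null set. The starting point may depend on the data in any way. If it is bounded and has a constant correlation with $x$, the error decays like $(3/4)^k$ and then quadratically. We also show that the order $n\log n$ cannot be lowered.

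For a descent method, one would derive such a theorem from the landscape and the avoidance of strict saddle points [12]. Descent can be forced by making the parameter proportional to the Lipschitz constant of the Jacobian [15], but here that constant is at least of order $n/\sqrt m$. With our parameter, descent fails (Proposition 5.2), and the main task is to exclude cycles and chaotic trajectories.

To do so, we show that each number $\langle a_r,z_k\rangle$ obeys a scalar recursion driven by a force that depends only weakly on the iterate. We delete the overshoots of these recursions to obtain an auxiliary trajectory, along which $f$ almost decreases. The overshoots and the auxiliary motion then bound each other, and the product of the two gains is less than one. This is the small-gain principle of feedback theory [19].

Some ingredients have precedents. Capped LM parameters appear in [7], and separating a few large measurements from the rest is used for a local GN estimate in [10]. Our theorem does not cover the complex model of [14] or the uncapped rule. It also gives no bound on the time spent near saddle points.

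Section 2 contains the probabilistic estimates and Section 3 describes the method. Global convergence is proved in Section 4. Section 5 contains the lower bound and the example of non-descent.

## 2. Preliminary

### 2.1. Problem Statement

**ASSUMPTION 2.1.** *The signal $x\in\mathbb R^n\setminus\{0\}$, $n\ge2$, is fixed. The vectors $a_1,\dots,a_m$ are independent $\mathcal N(0,I_n)$, and (1.1) holds without noise.*

The method is equivariant under scaling, so we take $\|x\|=1$ in all proofs. Put $\mathbf{dist}(z,x)=\min_\pm\|z\pm x\|$. Let $A$ have rows $a_r^\top$, and let $A_S$ consist of the rows indexed by $S$. For a point $z$ and a step $s$, write

$$t=Ax,\quad u=Az,\quad v=As,\quad q=\|z\|^2,\quad\theta=x^\top z.$$

Scalar functions act on vectors entrywise. Define

$$B(z)=\frac1m\sum_ru_r^2a_ra_r^\top,\qquad Y=B(x),\qquad\Gamma=I+2xx^\top,\qquad F=f/2.$$

Then $\nabla F=(B-Y)z$, $\nabla^2F=3B-Y$ and

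$$f(z)=\tfrac12z^\top B(z)z-z^\top Yz+f(0).\tag{2.1}$$

### 2.2. Uniform Estimates

In this subsection and in Section 4 we assume $C_0n\log n\le m\le n^2$, and we set

$$\alpha=m/n,\qquad\tau=\alpha^{1/3},\qquad\epsilon=\alpha^{-3/10},\qquad N=n\alpha^{-5/8}.$$

The letter $C$ and the symbol $O(\cdot)$ involve absolute constants. The symbol $o(\cdot)$ refers to $C_0\to\infty$, uniformly in $n$, $m$ and the points considered. In particular $\log m=o(\alpha)$ and $\tau^2/\alpha=o(\epsilon)$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Split $B=B^0+Q$, where

$$B^0(z)=\frac1m\sum_ru_r^2\,\chi(|u_r|/\tau)\,a_ra_r^\top .$$

Both parts are positive semidefinite. Similarly, split

$$\phi(u,v,t)=u^3+2u^2v-t^2u$$

as $\phi^0+\phi^1$, where $\phi^0=\phi\cdot\chi(\sqrt{u^2+v^2+t^2}/\tau)$. A Gaussian moment calculation gives

$$G(z,s):=\mathbb E\,\tfrac1mA^\top\phi(u,v,t)=(3q+4z^\top s-1)z+2qs-2\theta x.$$

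Let $E(z,s)=\frac1mA^\top\phi^0(u,v,t)-G(z,s)$. Note that $E(0,0)=0$.

**LEMMA 2.2.** *If $C_0$ is large enough, the following hold with probability at least $1-n^{-2}$.*

1. *$\|A\|^2\le2m$ and $\max_ry_r\le6\log m$.*
2. *If $|S|\le N$, then $\|A_SA_S^\top/n-I\|\le\epsilon$ and $\|t_S\|\le\epsilon\sqrt n$.*
3. *On the set $\|z\|,\|s\|\le7$, we have $\|B^0(z)-qI-2zz^\top\|\le\epsilon$, and $E$ is $2\epsilon$-Lipschitz.*

*Proof.* Part 1 is standard [18]. For part 2, apply the Gaussian bounds for extreme singular values and for norms [18] to the $\exp(O(N\log\alpha))$ sets of size $\lfloor N\rfloor$. Outside an event of probability $e^{-N}$, both $\|A_SA_S^\top/n-I\|$ and $\|t_S\|/\sqrt n$ are $O(\sqrt{N\log\alpha/n})=o(\epsilon)$. Here $N\ge n^{3/8}$.

Part 2 implies

$$\#\{r:|a_r^\top h|>\tau/10\}\le Cn/\tau^2=o(N)\qquad\text{whenever }\|h\|\le7.\tag{2.2}$$

Indeed, any subset $S$ of this set with $|S|\le N$ satisfies $|S|\tau^2/100\le2n\|h\|^2$.

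For part 3, let $W$ be one of $u^2\chi(|u|/\tau)$, $\partial_u\phi^0$ and $\partial_v\phi^0$. It suffices to show that $\frac1m\sum_rW(u_r,v_r,t_r)a_ra_r^\top$ is uniformly within $\epsilon$ of the expectation of its untruncated version.

The function $W$ is $C\tau$-Lipschitz, and $|W|\le C\min\{\tau^2,u^2+v^2+t^2\}$. For fixed $z,s$ and a unit vector $h$, the $j$-th absolute moment of $W\cdot(a_r^\top h)^2$ is therefore at most $Cj!(C\tau^2)^{j-2}$ for $j\ge2$. By Bernstein's inequality, the average deviates from its mean by more than $\epsilon/4$ with probability at most

$$2\exp\big(-m\min\{\epsilon^2,\epsilon/\tau^2\}/C\big)=2\exp(-n\alpha^{1/30}/C).$$

This permits a union bound over a $\frac14$-net for $h$ and an $\alpha^{-2}$-net for $(z,s)$. The error in operator norm on the latter net is thus at most $\epsilon/2$.

When $(z,s)$ is moved to the net, (2.2) shows that $u_r$ and $v_r$ change by at most $1/\alpha$, except on $o(N)$ rows. The ordinary rows change the matrix by $O(\tau/\alpha)$. By part 2, the exceptional rows change it by $O(\tau^2/\alpha)$. The untruncated expectation is $O(1)$-Lipschitz, and truncation changes it by $O(e^{-\tau^2/C})$. All these errors are $o(\epsilon)$. □

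In the rest of this subsection and in Section 4 we work on this event, and the arguments are deterministic. By (2.2), $\|Q(x)\|\le12\log m/\alpha$. Using also homogeneity and (2.1), we obtain

$$Y=\Gamma+o(1),\qquad f(0)=\tfrac32+o(1),\qquad B(z)\succeq(1-\epsilon)qI\quad\text{for all }z,\tag{2.3}$$

$$f(z)\ge\tfrac32(1-q)^2+2(q-\theta^2)-o(1)\quad\text{for }\|z\|\le7.\tag{2.4}$$

We also have

$$\frac1m\sum_{|v_r|\le\tau}v_r^4\le s^\top B^0(s)s\le(3\|s\|^2+\epsilon)\|s\|^2\quad\text{for }\|s\|\le7.\tag{2.5}$$

The next lemma lets us change a few entries of $Az$ without creating new large ones.

**LEMMA 2.3.** *Let $|S|\le N/2$, and let $e\in\mathbb R^m$ be supported on $S$ with $\|e\|\le\sqrt n$. There is a vector $d$ such that $A_Sd=e_S$, $|a_r^\top d|\le\tau/10$ for $r\notin S$, and*

$$\|d\|\le2\|e\|/\sqrt n,\qquad\|d-A^\top e/n\|\le C\epsilon\|e\|/\sqrt n.$$

*Proof.* For $T\supseteq S$ with $|T|\le N$, the vector $d_T=A_T^\top(A_TA_T^\top)^{-1}e_T$ satisfies both norm bounds by Lemma 2.2. Start with $T=S$. As long as some $r\notin T$ has $|a_r^\top d_T|>\tau/10$, add it to $T$. Each addition gives

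$$\|d_{T\cup\{r\}}\|^2-\|d_T\|^2=\|d_{T\cup\{r\}}-d_T\|^2\ge\frac{\tau^2}{200n}.$$

Since $\|d_T\|\le2$, the process stops after at most $800n/\tau^2=o(N)$ additions. □

## 3. The Full-Step LM Method

In the normalization of [14], the GN matrix of the real problem is $2B(z)$. For a point $z$, put

$$\mu=\min\{\sqrt{f(z)},\sqrt{f(0)}\},\qquad M=2B(z)+\mu I,\qquad s=-M^{-1}\nabla F(z).\tag{3.1}$$

> **Algorithm 1: Full-step LM method**
>
> 1. **Input:** $\{a_r\}$, $\{y_r\}$ and any $z_0\in\mathbb R^n$.
> 2. For $k=0,1,\dots$, compute $\mu_k$ and $s_k$ from (3.1) at $z_k$, and set $z_{k+1}=z_k+s_k$.

We write $z_+=\mathcal T(z)=z+s$ and $\kappa=\mu+2q$. The LM equation has two useful forms:

$$z_+=\tfrac12(z+w),\qquad Mw=(\mu I+2Y)z,\tag{3.2}$$

$$\mu s+\tfrac1mA^\top\phi(u,v,t)=0.\tag{3.3}$$

For arbitrary $z$ and $s$, expanding the quartic gives

$$F(z+s)-F(z)=\frac1m\sum_rv_r\phi(u_r,v_r,t_r)-\frac12s^\top Ys+\frac1m\sum_rv_r^2D(u_r,v_r),\tag{3.4}$$

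where

$$D(u,v)=-\tfrac12u^2+uv+\tfrac14v^2\le\tfrac34v^2.$$

For the LM step this yields

$$F(z_+)\le F(z)-\mu\|s\|^2+\frac3{4m}\|As\|_4^4.\tag{3.5}$$

Thus sufficiently short steps decrease $F$. The following consequence is the usual Łojasiewicz argument [1].

**LEMMA 3.1.** *Let $z_*$ be a stationary point with $f(z_*)>0$, and let $O$ be a neighborhood of $z_*$. If a trajectory starts close enough to $z_*$, and $F(z_k)\ge F(z_*)$ whenever $z_k\in O$, then it never leaves $O$.*

*Proof.* The map $\mathcal T$ is continuous at its fixed point $z_*$. By (3.5) and the Łojasiewicz gradient inequality, there are a ball $O'\subset O$ around $z_*$, a number $b>0$ and an exponent $\vartheta\in(0,1)$ such that $\mathcal T(O')\subset O$ and, on $O'$,

$$F(z)-F(z_+)\ge b\|\nabla F(z)\|\,\|s\|,\qquad\|\nabla F(z)\|\ge b|F(z)-F(z_*)|^\vartheta.$$

Put $\Phi_k=F(z_k)-F(z_*)$. While $z_k\in O'$, concavity gives $(1-\vartheta)b^2\|s_k\|\le\Phi_k^{1-\vartheta}-\Phi_{k+1}^{1-\vartheta}$. These bounds telescope. If $z_0$ is close to $z_*$, the total length is too small for the trajectory to leave $O'$. □

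## 4. Analysis of Global Convergence

**THEOREM 4.1.** *For every $\gamma\in(0,1)$ there are constants $C_0,C_1$ with the following property. Suppose that Assumption 2.1 holds and $C_0n\log n\le m\le n^2$. With probability at least $1-n^{-2}$, Algorithm 1 is well defined on $\mathbb R^n$ and all of the following hold.*

1. *For every $z_0$, the sequence $\{z_k\}$ converges to a stationary point of $f$, and $\mu_k=\sqrt{f(z_k)}$ for all large $k$.*
2. *For Lebesgue-almost every $z_0$, the limit is $x$ or $-x$.*
3. *If $\|z_0\|\le6\|x\|$ and $|x^\top z_0|\ge\gamma\|x\|^2$, then $\mathbf{dist}(z_k,x)\le C_1(3/4)^k\|x\|$ for all $k$.*
4. *If $\mathbf{dist}(z_k,x)\le\|x\|$, then $\mathbf{dist}(z_{k+1},x)\le C_1\sqrt n\,\mathbf{dist}(z_k,x)^2/\|x\|$.*

By parts 3 and 4, every start as in part 3 reaches relative accuracy $\varepsilon$ in $O_\gamma(\log n+\log\log(1/\varepsilon))$ iterations. For $\gamma\le7/8$ this includes the whole ball of radius $\|x\|/8$ around $x$.

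We may assume that $\gamma$ is below a small absolute constant, and we choose $C_0$ after $\gamma$. Section 4.1 shows that a trajectory either converges to $\pm x$ or eventually stays in the band $|\theta|<\gamma$. Section 4.2, the main part of the proof, shows that in the second case its steps are square summable.

### 4.1. Lemmas on the Coarse Dynamics

**LEMMA 4.2.** *For all $z$, we have $\mu\le1.23$, $\kappa\ge1.2$, $M\succeq1.2I$ and $\|w\|\le5$. Hence every trajectory enters the ball $\|z\|\le6$ and stays there. Part 4 of Theorem 4.1 holds. Moreover, with $\|h\|_\Gamma^2=h^\top\Gamma h$, there is an absolute $\delta_0>0$ such that*

$$\|z_+-x\|_\Gamma\le\tfrac34\|z-x\|_\Gamma\quad\text{whenever }\|z-x\|_\Gamma\le\delta_0,\tag{4.1}$$

*and the same holds at $-x$.*

*Proof.* 1) By (2.3), $\mu\le\sqrt{3/2}+o(1)$. For $q\le1$, (2.4) gives $\mu\ge\sqrt{3/2}\,(1-q)-o(1)$. Therefore $\kappa\ge1.2$ and $M\succeq\max\{1.2,\,1.9q\}I$ for all $z$. Now (3.2) gives

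$$\|w\|\le\frac{7.3\sqrt q}{\max\{1.2,\,1.9q\}}\le5.$$

2) Let $h=z-x$ and $g=Ah$. The LM equation is equivalent to

$$M(z_+-x)=\mu h+\frac1m\sum_ru_rg_r^2a_r.\tag{4.2}$$

Since $M\succeq I$ and $M\succeq B$, every $\omega\in\mathbb R^m$ satisfies

$$\Big\|M^{-1}\frac1m\sum_ru_r\omega_ra_r\Big\|\le\frac{\|\omega\|}{\sqrt m}.\tag{4.3}$$

The bounds $\|a_r\|^2\le2n$ and $\|A\|^2\le2m$ give $\frac1m\sum_rg_r^4\le4n\|h\|^4$. They also give $\mu\le C\sqrt n\|h\|$ if $\|h\|\le1$. This proves part 4.

3) Put $\chi_r=\chi(|u_r|/\tau)$ and $\omega_r=\chi_rg_r^2-(1-\chi_r)t_rg_r$. The right side of (4.2) equals

$$(\mu I+Q)h+\frac1m\sum_ru_r\omega_ra_r.$$

If $|u_r|,|g_r|\le\tau$, then $\omega_r=g_r^2$. There are $o(N)$ other rows, and on them $|\omega_r|\le(2\tau+|t_r|)|g_r|$. By (2.5) and Lemma 2.2, $\|\omega\|^2/m\le(3\|h\|^2+o(1))\|h\|^2$. With $P=B^0-\frac\mu2I$, it follows from (4.3) that

$$z_+-x=(\tfrac12I-M^{-1}P)h+O\big(\|h\|+o(1)\big)\|h\|.$$

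For small $h$ we have $0\prec P\preceq M/2$, so $\frac12I-M^{-1}P$ has $P$-norm at most $\frac12$. Up to $O(\|h\|+\epsilon)$, the matrix $P$ lies between $(1-\mu/2)\Gamma$ and $(1-\mu/6)\Gamma$. Since $\frac12\sqrt{(1-\mu/6)/(1-\mu/2)}<0.72$, we obtain (4.1). □

Define $\lambda=1-3q-4z^\top s$, so that

$$\mu s+G(z,s)=\kappa s-\lambda z-2\theta x.\tag{4.4}$$

**LEMMA 4.3.** *Part 3 of Theorem 4.1 holds. If a trajectory does not converge to $\pm x$, then for all large $k$*

$$|\theta_k|<\gamma,\qquad q_k\le0.48,\qquad\|s_k\|^2\le0.121,\qquad\mu_k\ge1.15,\tag{4.5}$$

*and the numbers $\lambda_{k,r}=\lambda_k+y_r/\alpha$ satisfy, for every $r$,*

$$1.2\le\kappa_k\le2.2,\qquad-\kappa_k/2\le\lambda_{k,r}\le1.01,\qquad\kappa_k+\lambda_{k,r}\le2.75.\tag{4.6}$$

*Proof.* 1) Let $\|z\|\le6$, $z_\perp=z-\theta x$ and $\varrho=\|z_\perp\|$. The matrix $R=\kappa(\kappa I+2Q)^{-1}$ satisfies $0\prec R\preceq I$. The range of $I-R$ is spanned by $o(N)$ rows of $A$, so part 2 of Lemma 2.2 gives $\|Rx-x\|\le2\epsilon$. By (3.2),

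$$w=\kappa^{-1}R\big[(\mu+2-4z^\top w)z+4\theta x\big]+o(1).$$

Take the inner product with $z$ and solve for $z^\top w$. With $\nu=z_\perp^\top Rz_\perp\in[0,\varrho^2]$, the result is

$$w=(\beta+4/\kappa)\theta x+\beta Rz_\perp+o(1),\qquad\beta=\frac{\mu+2-16\theta^2/\kappa}{\kappa+4\theta^2+4\nu},\tag{4.7}$$

and $\beta\kappa=\mu+2-4z^\top w+o(1)$. In particular,

$$\theta_+=\tfrac12(1+\beta+4/\kappa)\theta+o(1),\qquad\varrho_+\le\tfrac12\max\{1,|1+\beta|\}\varrho+o(1).\tag{4.8}$$

2) We claim that, for large $C_0$, a start as in part 3 enters one of the balls in (4.1) within a number of steps depending only on $\gamma$. Part 3 then follows from (4.1).

Suppose not, and let both $C_0$ and the number of steps tend to infinity. By compactness we obtain an infinite sequence $(\theta_k,\varrho_k,\mu_k,\nu_k)$ that satisfies (4.8) without error terms. It has $|\theta_0|\ge\gamma$, $q_k\le36$, $\kappa_k\ge1.2$ and $0\le\mu_k\le1.23$, and $(|\theta_k|,\varrho_k)$ stays away from $(1,0)$.

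From (4.7) and $\theta^2\le\kappa/2$ we get

$$\beta\ge-\frac2\kappa>-2,\qquad\beta+\frac4\kappa\ge\frac{\mu+6}{\mu+6q}.$$

Hence $\varrho_k/|\theta_k|$ decreases geometrically. Also, $|\theta_+|\ge|\theta|/2$ always, and $|\theta_+|\ge|\theta|$ if $q\le1$. So $|\theta_k|$ stays away from zero and $\varrho_k\to0$.

Passing to a limit of time shifts, we may assume $\varrho_k=0$ and, by symmetry, $\theta_k>0$ for all $k$. Then

$$\theta_+-\theta=\frac{3\theta(1-\theta^2)}{\mu+6\theta^2},\qquad\theta_+-1=\frac{\mu(\theta-1)+3\theta(\theta-1)^2}{\mu+6\theta^2}.$$

The sequence either increases to $1$, or reaches $[1,\infty)$ and then decreases to $1$. This contradiction proves the claim.

3) If a trajectory does not converge to $\pm x$, then eventually $\|z_k\|\le6$ and $|\theta_k|<\gamma$. The relations in the rest of the proof hold up to errors $O(\gamma)+o(1)$, which the final bounds absorb.

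By (2.4), $\sqrt{4/3}\le\mu\le\sqrt{3/2}$. By (4.7),

$$\beta=\frac{\mu+2}{\kappa+4\nu}\in(0,3),\qquad z^\top w=\beta\nu,\qquad\|w\|^2\le\beta^2\nu.$$

Since $\kappa\ge\mu+2\nu$, we have $\beta\nu\le(\mu+2)/6<0.538$ and $\beta^2\nu\le(\mu+2)^2/(24\mu)<0.36$. Thus $q_+\le q/4+0.359$, and eventually $q\le0.48$.

Next, $4\|s\|^2=\|w-z\|^2\le q+\beta(\beta-2)\nu$. This is at most $q$ if $\beta\le2$. If $\beta>2$, then $q<(2-\mu)/4<0.22$ and $\beta(\beta-2)\nu\le\beta^2\nu/3\le0.12$. This proves (4.5).

Finally, $\lambda=1-q-2z^\top w$. Therefore $\lambda\le1$, $\kappa+\lambda\le\mu+1+q\le2.71$ and $\lambda+\kappa/2=\beta\kappa/2>0.4$. As $0\le y_r/\alpha=o(1)$, we obtain (4.6). □

### 4.2. Lemmas on Trajectories in the Band

Fix a trajectory that does not converge to $\pm x$, and shift time so that (4.5) and (4.6) hold for all $k\ge0$. Put $U_k=u_k/\sqrt\alpha$ and $V_k=U_{k+1}-U_k$. Define the *force* $\xi_k\in\mathbb R^m$ by

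$$\sqrt\alpha\,\xi_k=\kappa_kv_k-\lambda_ku_k+\phi(u_k,v_k,t)/\alpha.\tag{4.9}$$

In row $r$ this reads

$$(\kappa_k+2U_{k,r}^2)V_{k,r}=\xi_{k,r}+\lambda_{k,r}U_{k,r}-U_{k,r}^3.\tag{4.10}$$

Let $\zeta_k=\operatorname{sgn}(\xi_k)(|\xi_k|-\frac14)_+$ and $Z_k=(z_k,s_k,\mu_ks_k)$. On $\mathbb R^m$ we use the norm $\|\cdot\|_*=\sqrt{\alpha/n}\,\|\cdot\|$. The first lemma says that the rows are weakly coupled.

**LEMMA 4.4.** *For all $j,k\ge0$, we have $\|\zeta_k\|_*\le C\epsilon$ and $\|\zeta_k-\zeta_j\|_*\le C\epsilon\|Z_k-Z_j\|$.*

*Proof.* Equation (3.3) can be written as

$$\mu s+G(z,s)+E(z,s)+\tfrac1mA^\top\phi^1=0.\tag{4.11}$$

Multiplying by $A$ and using (4.4) and (4.9), we get

$$\sqrt\alpha\,\xi=2\theta t-AE+\frac{\phi^0}\alpha+\Big(I-\frac{AA^\top}n\Big)\frac{\phi^1}\alpha.\tag{4.12}$$

Let $\Delta$ denote the difference between times $k$ and $j$. By (2.2), $\Delta\phi^1$ has $o(N)$ nonzero entries. Lemma 2.2 and (4.11) therefore give

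$$\|\Delta\phi^1\|\le2\|A^\top\Delta\phi^1\|/\sqrt n\le C\alpha\sqrt n\,\|\Delta Z\|.$$

Let $|T|\le N/2$. Apply Lemma 2.2 to each of the four terms of (4.12), noting that $\phi^0$ is $C\tau^2$-Lipschitz. This gives

$$\|(\Delta\xi)_T\|_*\le C\epsilon\|\Delta Z\|.$$

The point $Z=0$ also satisfies (4.11), with $\xi=0$. Hence $\|(\xi_k)_T\|_*\le C\epsilon$ as well. It follows that $\zeta_k$ has at most $C\epsilon^2n/\alpha=o(N)$ nonzero entries. Now take $T$ to be the union of the supports of $\zeta_k$ and $\zeta_j$, and use that $\xi\mapsto\zeta$ is $1$-Lipschitz in each entry. □

In particular $|\xi_{k,r}|\le m$. We next study a single row and omit the index $r$. A large constant force has its equilibrium near $\xi^{1/3}$, whereas a step from $U=0$ lands at $\xi/\kappa$. The following lemma cuts out the excursions caused by such overshoots.

**LEMMA 4.5.** *For each row there is a set of times $J$ with the following properties. Let $\hat U_k=0$ for $k\in J$ and $\hat U_k=U_k$ otherwise. Let $\hat V_k=\hat U_{k+1}-\hat U_k$, and let $\hat\xi_k$ be the force obtained by substituting $\hat U_k,\hat V_k$ into (4.10). Put*

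$$\pi_k=\Big(\hat V_k^2D(\hat U_k,\hat V_k)-1.31\hat V_k^2+(\hat\xi_k-\xi_k)\hat V_k\Big)_+.$$

*Then $|U_k|>4$ for $k\in J$, and*

$$|U_k|+|U_{k+1}|\le12\sum_{j\le k}0.6^{\,k-j}|\zeta_j|\qquad\text{if }k\in J\text{ or }k+1\in J.\tag{4.13}$$

*Moreover, let $K\ge1$ and $\Omega=\zeta_0^2+\alpha^{-2}\sum_{k<K}V_k^2$. For every real sequence $\{\tilde\zeta_k\}$,*

$$\sum_{k\le K}(U_k-\hat U_k)^2\le C\Big[\Omega+\log m\sum_{k<K}(\tilde\zeta_{k+1}-\tilde\zeta_k)^2+\sum_{k\le K}(\zeta_k-\tilde\zeta_k)^2\Big],\tag{4.14}$$

$$\sum_{k<K}\pi_k\le C\Big[\Omega+\log\alpha\sum_{k<K}(\zeta_{k+1}-\zeta_k)^2\Big].\tag{4.15}$$

*Proof.* In this proof $\lambda$ stands for $\lambda_{k,r}$. The recursion (4.10) is

$$U_+=\frac{\xi+(\kappa+\lambda)U+U^3}{\kappa+2U^2}=\frac U2+\frac{\xi+(\lambda+\kappa/2)U}{\kappa+2U^2}.\tag{4.16}$$

Call $k$ an *overshoot time* if

$$|\xi_k|>\max\{\tfrac12,\ 2.75|U_k|+1.2|U_k|^3\}.$$

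Call $k$ *high* if $|U_k|^3>100(1+|\xi_k|)$. No time is both. If $p$ is an overshoot time, then for all $j$

$$|\xi_p|\le2|\zeta_p|,\qquad|\xi_j-\xi_p|\le3|\zeta_j-\zeta_p|.\tag{4.17}$$

1) *If $k$ is not an overshoot time, then $D(U_k,V_k)\le1.31$.*

By symmetry, assume $U\ge0$. If $|\xi|\le2.75U+1.2U^3$, then (4.6) gives

$$-2.8U\le V\le\frac{3.76U+0.2U^3}{1.2+2U^2}\le0.1U+1.175.$$

If $|\xi|\le\frac12$, then $-U/2-0.42\le V\le0.75$, because $1.01U-U^3<0.4$. The function $D$ is convex in $V$, so it suffices to check the endpoints. We have $D(U,-2.8U)\le0$, $D(U,-U/2-0.42)\le0.05$ and

$$D(U,\,0.1U+1.175)\le-0.3975U^2+1.234U+0.346<1.31.$$

2) *Definition of $J$.*

At a high time, (4.16) gives $|U_+|\le0.6|U|$. At an overshoot time $p$, we have $|U_p|\le|\xi_p|$ and $|U_{p+1}|\le\frac53|\xi_p|$. Let $p^+$ be the first time after $p$ that is not high. Then

$$|U_k|\le3\cdot0.6^{\,k-p}|\xi_p|\quad(p\le k\le p^+),\qquad p^+-p\le C\log(4|\xi_p|).\tag{4.18}$$

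The intervals $[p,p^+)$ are disjoint. Let $J$ be the set of integers in the open intervals $(p,p^+)$. All times in $J$ are high, so $|U_k|>4$ there. Now (4.17) and (4.18) give (4.13), and also

$$\sum_{k\le K}(U_k-\hat U_k)^2\le C\sum_{p<K}\xi_p^2.\tag{4.19}$$

Here and below, $p$ ranges over overshoot times.

3) *The cause of an overshoot.*

Fix $p$, and assume by symmetry that $X=\xi_p>0$. Let $p^-\ge0$ be the smallest index such that $|\xi_j-X|\le X/100$ on $[p^-,p]$.

We claim that $U_j<0$ for $p^-\le j<p$. Otherwise (4.16) propagates nonnegativity to $U_{p-1}$, and then

$$0.99X\le\xi_{p-1}\le(U_p-\tfrac12U_{p-1})(2.2+2U_{p-1}^2)\le2.2U_p+\tfrac{32}{27}U_p^3.$$

This contradicts the definition of an overshoot time.

By (4.16), an overshoot time $j$ with $\xi_j>0$ has $U_{j+1}>0$. Hence $[p^-,p-2]$ contains no overshoot time. Consequently, each integer lies in at most three of the intervals $[p^--1,p]$.

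For $p^-\le j<p$ we have, with an absolute $c_1\in(0,1)$,

$$V_j\ge\frac{0.495-1.01|U_j|+|U_j|^3}{2.2+2U_j^2}\ge c_1(1+|U_j|).$$

So $1+|U_j|$ contracts by the factor $1-c_1$ at each step within $[p^-,p-1]$. If $p^-<p$, this gives $V_{p^-}\ge c_1(1-c_1)^{-(p-p^--1)}$. Distinguishing long and short intervals, we see that one of the following holds:

- (i) $p^-=0$, and then $X\le3|\zeta_0|$;
- (ii) $p^-<p$ and $X\le|V_{p^-}|/\alpha$;
- (iii) $p^-\ge1$, $p-p^-+1\le C\log(\alpha X)$ and $X\le300|\zeta_p-\zeta_{p^--1}|$.

The last inequality follows from the minimality of $p^-$ and (4.17).

Because of the bounded overlap, cases (i) and (ii) contribute at most $C\Omega$ to $\sum_{p<K}\xi_p^2$. In case (iii), replace $\zeta$ by $\tilde\zeta$ at the two endpoints and apply the Cauchy-Schwarz inequality on an interval of length $O(\log m)$. Together with (4.19), this proves (4.14).

Case (iii) also gives

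$$X^2\le C\log(\alpha X)\sum_{p^--1\le k<p}(\zeta_{k+1}-\zeta_k)^2.$$

Since $X>\frac12$, we have $X^{4/3}\le CX^2$ and $X^{-2/3}\log(\alpha X)\le C\log\alpha$. Therefore $\sum_{p<K}|\xi_p|^{4/3}$ is bounded by the right side of (4.15).

4) *Proof of (4.15).*

If $k$ lies in no interval $[p,p^+)$, the hatted and original quantities agree, and $\pi_k=0$ by step 1. If $p<k<p^+-1$, then $\hat V_k=0$.

It remains to consider $k\in\{p,p^+-1\}$ with $k<K$. Let $X'$ be the maximum of $|\xi_j|$ over $p\le j\le\min\{p^+,K\}$. Each of $\hat U_k,\hat U_{k+1}$ is either zero or the value of $U$ at a time in this range that is not high. Both are therefore $O(X'^{1/3})$, and $\pi_k\le CX'^{4/3}$.

If $X'\le2|\xi_p|$, step 3 accounts for this term. Otherwise (4.17) and (4.18) give

$$X'^2\le C\log(4X')\sum_{p\le j<\min\{p^+,K\}}(\zeta_{j+1}-\zeta_j)^2,$$

so $X'^{4/3}$ is at most $C$ times this sum. These sums run over disjoint intervals, and (4.15) follows. □

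We now assemble the rows.

**LEMMA 4.6.** *$\sum_k\|s_k\|^2<\infty$.*

*Proof.* 1) *The auxiliary trajectory.*

Apply Lemma 4.5 to every row. Put $e_k=\sqrt\alpha(U_k-\hat U_k)$ and $\delta_k=(\|e_k\|+\|e_{k+1}\|)/\sqrt n$. Define

$$W_k=\operatorname{supp}e_k\cup\operatorname{supp}e_{k+1},\qquad T_k=\{r:\max(|u_{k,r}|,|u_{k+1,r}|,|t_r|)>\tau/10\},$$

with $T_{-1}=\emptyset$. Then $W_k\subset T_k$ and $|T_k|=o(N)$. By (4.13) and Lemma 4.4,

$$\|(u_k)_{W_k}\|+\|(u_{k+1})_{W_k}\|\le C\epsilon\sqrt n,\qquad\delta_k\le C\epsilon.\tag{4.20}$$

Let $d_k$ be given by Lemma 2.3 for $e_k$ and $S=T_{k-1}\cup T_k$. Set

$$\hat z_k=z_k-d_k,\qquad\hat s_k=\hat z_{k+1}-\hat z_k,\qquad\hat u_k=A\hat z_k,\qquad\hat v_k=A\hat s_k.$$

By (4.5) and (4.20), $\|\hat s_k\|^2\le\frac18$. On $T_k$ we have exactly $(\hat u_k,\hat v_k)=\sqrt\alpha(\hat U_k,\hat V_k)$. In every row outside $T_k$, both triples $(u,v,t)$ and $(\hat u,\hat v,t)$ have length less than $\tau$. Hence $\phi^1(\hat u_k,\hat v_k,t)-\phi^1(u_k,v_k,t)$ is supported on $W_k$.

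2) *Its defect in the LM equation.*

Fix $k$, omit this index, and put

$$\rho=\mu\hat s+\tfrac1mA^\top\phi(\hat u,\hat v,t).$$

For $h\in\{x,z_k,z_{k+1}\}$ and $l\in\{k,k+1\}$, Lemmas 2.2 and 2.3 and (4.20) give

$$h^\top d_l=(Ah)^\top e_l/n+O(\epsilon\delta)=O(\epsilon\delta),\qquad\|d_l\|^2=O(\epsilon\delta).$$

So $q$, $z^\top s$ and $\theta$ change by $O(\epsilon\delta)$ when $(z,s)$ is replaced by $(\hat z,\hat s)$. The same is true of $E$. Subtracting (4.11) and using (4.4), we obtain

$$\rho=\kappa(\hat s-s)-\lambda(\hat z-z)+\tfrac1mA_W^\top\big[\phi^1(\hat u,\hat v,t)-\phi^1(u,v,t)\big]_W+O(\epsilon\delta).$$

By Lemma 2.3, we may replace $\hat z-z$ by $A_W^\top(\hat u-u)_W/n$ and $\hat s-s$ by $A_W^\top(\hat v-v)_W/n$, at a cost of $O(\epsilon\delta)$. We may also replace $\phi^1$ by $\phi$, at a cost of $O(\tau^2\delta/\alpha)$. In view of (4.9),

$$\rho=\frac{\sqrt\alpha}nA_W^\top(\hat\xi-\xi)_W+O(\epsilon\delta).$$

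Since $\hat\xi=\xi$ outside $W$, it follows that

$$\rho^\top\hat s=\frac\alpha n\sum_{r\in T}(\hat\xi_r-\xi_r)\hat V_r+O(\epsilon\delta\|\hat s\|).\tag{4.21}$$

3) *Approximate descent.*

By (3.4),

$$F(\hat z_{k+1})-F(\hat z_k)=\rho^\top\hat s-\mu\|\hat s\|^2-\tfrac12\hat s^\top Y\hat s+\frac1m\sum_r\hat v_r^2D(\hat u_r,\hat v_r).$$

By (2.5), the rows outside $T$ contribute at most $(\frac9{32}+\epsilon)\|\hat s\|^2$ to the last sum. The rows in $T$ contribute $\frac\alpha n\sum_{r\in T}\hat V_r^2D(\hat U_r,\hat V_r)$. We combine this with (4.21), using the definition of $\pi_{k,r}$ and the bound $\frac\alpha n\sum_{r\in T}\hat V_r^2\le(1+\epsilon)\|\hat s\|^2$. Since $1.15+\frac12-\frac9{32}-1.31>0.05$, Young's inequality gives

$$F(\hat z_{k+1})-F(\hat z_k)\le-0.04\|\hat s_k\|^2+C\epsilon^2\delta_k^2+\frac\alpha n\sum_r\pi_{k,r}.\tag{4.22}$$

4) *Closing the loop.*

Fix $K$ and define the finite sums

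$$\Sigma=\sum_{k<K}\|s_k\|^2,\qquad\hat\Sigma=\sum_{k<K}\|\hat s_k\|^2,\qquad\Lambda=\frac1n\sum_{k\le K}\|e_k\|^2.$$

Clearly $\Sigma\le2\hat\Sigma+C\Lambda$. Lemma 4.4 and $\|A\|^2\le2m$ give

$$\frac\alpha n\sum_r\Omega_r\le C+\frac{2\Sigma}\alpha,\qquad\|\zeta_{k+1}-\zeta_k\|_*\le C\epsilon(\|s_k\|+\|s_{k+1}\|).$$

Sum (4.22) over $k<K$, and use (4.15) and $F\ge0$. After absorbing the small multiple of $\hat\Sigma$ on the right, we get

$$\hat\Sigma\le C(1+F(\hat z_0))+C\epsilon^2(\log\alpha)\,\Lambda.\tag{4.23}$$

For the reverse bound we use Kirszbraun's theorem [11]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. By Lemma 4.4, there is thus a $C\epsilon$-Lipschitz map $\Xi:\mathbb R^{3n}\to(\mathbb R^m,\|\cdot\|_*)$ with $\Xi(Z_k)=\zeta_k$. Put $\tilde\zeta_k=\Xi(\hat z_k,0,0)$. Then

$$\|\tilde\zeta_{k+1}-\tilde\zeta_k\|_*\le C\epsilon\|\hat s_k\|,\qquad\|\zeta_k-\tilde\zeta_k\|_*\le C\epsilon(\|d_k\|+\|s_k\|).$$

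Summing (4.14) over the rows with weight $\alpha/n$ gives $\Lambda\le C+C\epsilon^2(\log m)\hat\Sigma+C\epsilon^2(\Lambda+\Sigma)$. Hence

$$\Lambda\le C+C\epsilon^2(\log m)\,\hat\Sigma.\tag{4.24}$$

The product of the gains in (4.23) and (4.24) is

$$C\epsilon^4\log m\,\log\alpha\le C\alpha^{-1/5}\log\alpha<\tfrac12.$$

Therefore $\hat\Sigma$, $\Lambda$ and $\Sigma$ are bounded independently of $K$. □

### 4.3. Proof of Theorem 4.1

Parts 3 and 4 are contained in Lemmas 4.3 and 4.2.

1) *Every trajectory converges.* Consider a trajectory that does not converge to $\pm x$. By Lemma 4.6, $s_k\to0$. By (3.5) and (4.5), $F(z_k)$ is eventually nonincreasing.

Let $z_*$ be an accumulation point. It is stationary because $\nabla F=-Ms$, and $f(z_*)>0$ by (4.5). Moreover, $F(z_k)\ge F(z_*)$ for all large $k$. By Lemma 3.1, the trajectory eventually stays in any given neighborhood of $z_*$, so $z_k\to z_*$.

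At a stationary point $z_*\ne0$, (2.1) gives $f(z_*)=f(0)-\frac12z_*^\top B(z_*)z_*<f(0)$. The origin is a local maximizer of $f$. Hence the cap in (3.1) is inactive near every stationary point. This proves part 1.

2) *A false limit traps only a null set.* Let $z_*\ne\pm x$ be the limit of a trajectory. Since $x^\top B(z)x=z^\top Yz$, (2.3) and (4.5) give

$$x^\top\nabla^2F(z_*)x\le3(0.48+2\gamma^2)-3+o(1)<0.$$

The map $\mathcal T$ is analytic near $z_*$, with derivative $L=I-M^{-1}\nabla^2F$ at $z_*$. In the inner product defined by $M(z_*)$, the operator $L$ is self-adjoint and has an eigenvalue greater than $1$.

Let $H$ be the span of the eigenvectors whose eigenvalues exceed $1$ in modulus, and let $1+5\iota$ be the smallest of these moduli. Choose a closed ball $O$ around $z_*$ on which $\mathcal T-L$ is $\iota$-Lipschitz in the norm of this inner product.

Suppose that two trajectories remain in $O$. Split their difference as $h'+h''\in H\oplus H^\perp$. If $\|h''\|\le\|h'\|$, then

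$$\|h'_+\|\ge(1+3\iota)\|h'\|,\qquad\|h''_+\|\le(1+2\iota)\|h'\|.$$

The inequality $\|h''\|\le\|h'\|$ therefore persists, and boundedness forces $h'=0$. So the closed set of points whose trajectories remain in $O$ meets each translate of $H$ at most once. By Fubini's theorem it is null.

Countably many interiors of such balls cover all false limits. Hence there is a null set $\mathcal N$ that is visited by every trajectory not converging to $\pm x$.

3) *Preimages of null sets are null.* The set $\{f=0\}$ is finite, because $A$ has full column rank. At each point of the connected open set $\{f>0\}$, the map $\mathcal T$ agrees with one of two analytic maps, obtained by using $\mu=\sqrt{f(z)}$ or $\mu=\sqrt{f(0)}$ throughout.

Both maps have the invertible derivative $I+Y/\sqrt{f(0)}$ at the origin. By analyticity, their Jacobian determinants vanish only on null sets, and elsewhere they are local diffeomorphisms. Thus preimages of null sets under $\mathcal T$ are null. It follows that $\bigcup_k\mathcal T^{-k}(\mathcal N)$ is null, which proves part 2. □

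## 5. Sharpness and the Failure of Descent

In this section, "with high probability" means with probability tending to one as $n\to\infty$. We first show that the logarithm in Theorem 4.1 is needed. The idea of perturbing $x$ toward a row with an unusually large measurement was used in [13] to study the Hessian.

**THEOREM 5.1.** *There is $c_0>0$ with the following property. Under Assumption 2.1, if $2n\le m\le c_0n\log n$, then with high probability Algorithm 1 fails to converge to $\pm x$ from a nonempty open set of starting points.*

*Proof.* Condition on $t$, and relabel the rows so that $y_1,y_2$ are the two largest measurements. With high probability both lie in $[\log m,6\log m]$, and $\frac1m\sum_rt_r^4\le4$.

Let $g=a_1-t_1x$ and $h=-2t_1g/\|g\|^2$. With high probability $\|h\|^2\le C\log m/n$. The point $z'=x+h$ has $a_1^\top z'=-t_1$, so its first residual is zero. Given $t$ and $a_1$, the numbers $a_r^\top h$ with $r\ge2$ are independent $\mathcal N(0,\|h\|^2)$. Hence, with high probability,

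$$f(z')\le C\log m/n,\qquad z'\in\mathcal C:=\{z:\ t_1t_2(a_1^\top z)(a_2^\top z)<0\}.$$

On the boundary of the open set $\mathcal C$ we have $f\ge\log^2m/(2m)$. This exceeds $f(z')$ if $c_0$ is small. Since $f$ is coercive, it has a local minimizer $z_*\in\mathcal C$.

Neither $x$ nor $-x$ lies in the closure of $\mathcal C$. For $m\ge2n-1$ they are almost surely the only zeros of $f$ [2], so $f(z_*)>0$. By Lemma 3.1, all trajectories that start near $z_*$ remain in $\mathcal C$. □

Finally, we show that large overshoots do occur in the regime of Theorem 4.1, even at points where the cap is inactive.

**PROPOSITION 5.2.** *Under Assumption 2.1, let $C_0n\log n\le m\le n\log^2n$. With high probability there is a point $z$ such that $0<f(z)<f(0)$ and $f(z_+)\ge n(\log n)^{-15}f(z)$.*

*Proof.* Condition on $a_1$ and on the projections of the other rows onto $\Pi=\operatorname{span}\{x,a_1\}$. Let $\tilde A$ be the Gaussian matrix formed by their projections onto $\Pi^\perp$. Put

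$$\omega_r=y_r\,a_r^\top a_1/\|a_1\|\quad(r\ge2),\qquad h=\tilde A^\top\omega/\|\tilde A^\top\omega\|.$$

With high probability, $\|\omega\|\asymp\sqrt m$, $\|\omega\|_\infty\le C\log^{3/2}n$ and $\|\tilde A^\top\omega\|\asymp\sqrt{mn}$. Hence $a_1^\top h=0$ and

$$a_1^\top Yh=\|a_1\|\,\|\tilde A^\top\omega\|/m\asymp\sqrt{n/\alpha}.$$

The component of $\tilde Ah$ along $\omega$ is $\omega\,\|\tilde A^\top\omega\|/\|\omega\|^2$. Its orthogonal component is a projected standard Gaussian vector. So $\|Ah\|_\infty\le C\log n$ with high probability.

Take $z=h/\log^2n$. Then $\|B(z)\|\le C/\log^2n$, and $1<f(z)<f(0)$ by (2.1) and (2.3). Moreover, $s=Yz/\mu+O(\log^{-4}n)$. Since $\alpha\le\log^2n$, we get $a_1^\top z_+\ge\sqrt n/(C\log^3n)$. The first residual alone now gives $f(z_+)\ge n/(C\log^{14}n)$. □

## 6. Conclusion and future work

For a fixed real signal and noiseless Gaussian measurements with $Cn\log n\le m\le n^2$, the full-step LM method with parameter $\min\{\sqrt{f(z_k)},\sqrt{f(0)}\}$ recovers the signal from almost every starting point, with high probability. The order $n\log n$ is optimal for this property. The constants in the proof are far from practical.

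Three questions remain open. The first is whether the cap can be removed: our bounds on the increments of the force require $\mu_k$ to be bounded. The second concerns complex and coded diffraction measurements. There, a row contributes nothing to the GN matrix in the direction of its own phase, and we know no analogue of Lemma 4.5. The third is to bound the time that a slightly perturbed worst-case start spends near the saddle points.
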